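# The Exact Round Exponent of Centralized Multi-Agent Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network problem of Nimana and Petrot, in which a mediator coordinates $m$ agents, each holding a private cutter operator and a private convex cost on $\mathbb R^d$. We fix $d\ge2$ and consider feasible, bounded problems with Lipschitz costs. In one round each agent sends $b$ bits, while the mediator's messages and all local computation are free. We give a deterministic method that reaches accuracy $\varepsilon$ in $(1+m^{1/2-1/d}b^{-2/d})\,\mathrm{polylog}(m/\varepsilon)$ rounds, without a constraint qualification or an error bound. For $d\ge3$ and $\varepsilon\le m^{-1/2}$, we prove that every randomized method needs $m^{1/2-1/d-o(1)}b^{-2/d}$ rounds, even if the costs vanish and all operators are projections.

**Key Words.** centralized multi-agent networked system, cutter operator, round complexity, optimal design, pointer chasing.

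## 1 Introduction

In a centralized multi-agent networked system, a mediator must reach a decision that suits many agents whose constraints and costs it does not know. Nimana and Petrot [15] model this as follows. The mediator has an operator $T$ on a finite dimensional Hilbert space $\mathcal H$ and linear maps $A_i:\mathcal H\to\mathcal H_i$. Agent $i$ has an operator $S_i$ and a convex cost $g_i$ on its own space $\mathcal H_i$. We consider the problem

$$
\text{minimize } \sum_{i=1}^m g_i(A_ix)\quad\text{subject to } x\in\operatorname{Fix}(T),\ \ A_ix\in\operatorname{Fix}(S_i),\ i=1,\dots,m. \tag{1.1}
$$

Whenever the hierarchical problem in [15] is solvable, it has the same solutions as (1.1).

In each iteration of the subgradient-splitting method of [15], the mediator broadcasts its whole iterate and every agent returns one vector of its own small space. Convergence is studied there under boundedness, inclusion and summability hypotheses, and no rate is given. We ask how many such rounds of communication the problem itself requires.

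For agents of fixed dimension $d\ge2$ sending $b$ bits per round, the answer is

$$
1+m^{\frac12-\frac1d}\,b^{-\frac2d}.
$$

This holds for feasible, bounded, Lipschitz data and accuracy $\varepsilon\le m^{-1/2}$, up to factors $m^{o(1)}$ and $\mathrm{polylog}(m/\varepsilon)$, when the mediator's messages and local computation are free (Theorem 5.1). Thus planar agents can be coordinated in polylogarithmically many rounds. With short messages, three-dimensional agents need about $m^{1/6}$ rounds and four-dimensional agents about $m^{1/4}$.

The closest earlier work is on decomposable convex optimization. Interior-point methods [14] take about $\sqrt m$ iterations for fixed $d$, each using the gradient and Hessian of one barrier per agent; see [7, Section 1.2]. To our knowledge this is the best published bound on the number of rounds at high accuracy. Dong, Jiang, Lee, Padmanabhan and Ye [7] use a nearly linear total number of subgradient calls, made sequentially. Ghadiri et al. [9] bound the total communication of that approach and allow weights on the agents. Lower bounds on rounds are known for high-dimensional functions [1, 5], and for linear programs with few variables and many constraints [2]. In our setting each private function is low-dimensional, and the difficulty comes from the coupling.

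Our method combines two gains. Sending about $\delta^{-(d-2)/2}$ numbers describes an agent to relative accuracy $\delta$ in a given norm. A further $n$ rounds of cuts reduce the effect of the remaining errors by a factor of about $n$. The main point is that the same rounds produce new norms in which the dual solution is smaller, as soon as $n$ exceeds $\delta\sqrt m$ by logarithmic factors. Balancing the two costs gives the exponent above.

We borrow several classical ideas. The method uses multicuts [3], level sets [12], D-optimal designs [11], multiplicative reweighting [6] and polytope approximation [4, 8]. The lower bound uses pointer chasing [16], polynomial designs [17] and parities of random tables [13].

We recall that an operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Its fixed point set is closed and convex. We write $\mathbb B$ for a closed Euclidean unit ball, $a^-=\max\{-a,0\}$ and $\hat y=(1,y)$. An affine function $\varphi$ is identified with its coefficient vector, so $\varphi(y)=\langle\varphi,\hat y\rangle$. For a positive definite matrix $\Sigma$ we put $\|\varphi\|_\Sigma^2=\varphi^\top\Sigma\varphi$. Constants in $O(\cdot)$ depend only on $d$.

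## 2 Problem Formulation

Throughout, $d\ge2$ is fixed, $m\ge3$ and $0<\varepsilon\le1$.

**Assumption 2.1** *For $i=1,\dots,m$:*

(I) *$\mathcal H_i=\mathbb R^d$, and $T$ and $S_i$ are cutters;*

(II) *$g_i$ is convex and $1$-Lipschitz;*

(III) *$\operatorname{Fix}(T)$ is bounded and $A_i(\operatorname{Fix}(T))\subset\mathbb B$;*

(IV) *problem (1.1) is feasible.*

Let $g^*$ be the optimal value. An *$\varepsilon$-solution* is a point $x\in\operatorname{Fix}(T)$ with

$$
\max_i\operatorname{dist}(A_ix,\operatorname{Fix}(S_i))\le\varepsilon,\qquad \sum_i g_i(A_ix)\le g^*+\varepsilon .
$$

In a *protocol*, the mediator knows $T,A_1,\dots,A_m$ and agent $i$ knows $S_i,g_i$. In each round the mediator sends arbitrary messages, and then each agent replies with $b\ge1$ bits. Local computation and shared randomness are free. Let $\mathcal R(m,d,b,\varepsilon)$ be the least number of rounds in which some protocol lets the mediator output an $\varepsilon$-solution with probability at least $2/3$, on every instance satisfying Assumption 2.1.

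For the upper bound we pass to the product space. The set

$$
K=\{(A_1x,\dots,A_mx):x\in\operatorname{Fix}(T)\}\subset\mathbb B^m
$$

is compact, convex and known to the mediator. Put $G_i=g_i+(3m/\varepsilon)\operatorname{dist}(\cdot,\operatorname{Fix}(S_i))$. We have $\min_K\sum G_i\le g^*$, and $\sum g_i$ varies by at most $2m$ on $K$. Hence an $\varepsilon$-minimizer of $\sum G_i$ on $K$ yields an $\varepsilon$-solution.

The function $\frac{\varepsilon}{12m}(G_i-G_i(0))$ is $\frac13$-Lipschitz. Its supporting affine functions at points of $\mathbb B$ therefore have coefficient vectors of norm at most $1$. Put $\varepsilon_0=\varepsilon^2/(24m)$. Agent $i$ rounds these coefficients toward zero so that values on $\mathbb B$ change by at most $\varepsilon_0/(2m)$. This gives a finite set $\mathcal L_i$ of affine functions, called *pieces*, each of norm at most $1$ and each described by $O(\log(m/\varepsilon))$ bits. It now suffices to find an $\varepsilon_0$-minimizer of

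$$
\text{minimize } f(y)=\sum_i f_i(y_i)\quad\text{subject to } y\in K,\qquad f_i=\max_{\lambda\in\mathcal L_i}\lambda . \tag{2.1}
$$

## 3 Convergence Results

We use the approximation theorems of Bronshtein–Ivanov and Dudley in the following form.

**Proposition 3.1** [4, 8] *Let $D\subset[-1,1]^{d-1}$ be nonempty, compact and convex, and let $0<\delta\le1$. There are a polytope $I$ with $O(\delta^{-(d-2)/2})$ vertices and a polytope $P$ with $O(\delta^{-(d-2)/2})$ facets such that $I\subset D\subset\operatorname{int}P$ and $P\subset I+\delta\mathbb B$.*

This form follows by applying those theorems to a small neighbourhood of $D$ and moving the inner vertices to their nearest points in $D$.

Let $\Lambda=C\log(m/\varepsilon)$, with $C=C(d)$ sufficiently large. Fix $\delta\in[m^{-1/2},1]$ and put

$$
\alpha=1-\frac1\Lambda,\qquad \eta=\frac1{100\Lambda^2},\qquad L=\frac{2\Lambda}{\eta^3},\qquad n=\big\lceil10^4L^2(1+\delta\sqrt m)\big\rceil .
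$$

Each agent begins by revealing one piece. Let $\check f_i$ be the maximum of the pieces that agent $i$ has revealed so far.

The method consists of *tests*, each with a parameter $\sigma\in[\varepsilon_0/2000,m]$. At the start of a test, let $\beta=\min_K\sum\check f_i$. By the minimax theorem there are convex combinations $\lambda_i^0$ of revealed pieces with $\min_K\sum\lambda_i^0=\beta$. We keep $\beta$ and $\lambda_i^0$ fixed during the test and write

$$
h_i=f_i-\lambda_i^0\ \ge\ \check h_i=\check f_i-\lambda_i^0\ \ge\ 0 .
$$

The pieces of $h_i$ are the functions $\lambda-\lambda_i^0$ with $\lambda\in\mathcal L_i$. They have norm at most $2$.

Put $\gamma=\sigma/(3dm)$. Let $K_\gamma$ consist of the points of $K$ with all coordinates rounded toward zero to $\gamma\mathbb Z$. A *candidate* is a tuple $z=(z_i)$, $z_i=(y_i,t_i)$, such that

$$
y\in K_\gamma,\qquad t_i\in\gamma\mathbb Z,\qquad t_i\ge\check h_i(y_i),\qquad \sum_it_i\le2\sigma,\qquad \sum_i\lambda_i^0(y_i)\le\beta+2\sigma .
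$$

The set of candidates is finite and shrinks as pieces are revealed. All blocks $z_i$ lie in a fixed grid $\mathcal G\subset\mathbb B\times[0,2\sigma]$ with $(m/\varepsilon)^{O(1)}$ points.

Suppose that $y\in K$ has $\sum\check f_i(y_i)\le\beta+\sigma$. Then $\sum\check h_i(y_i)\le\sigma$ and $\sum\lambda_i^0(y_i)\le\beta+\sigma$, so rounding gives a candidate. Therefore

$$
\text{if there is no candidate, then }\ \min_K\sum_i\check f_i>\beta+\sigma. \tag{3.1}
$$

During a test the mediator also records closed convex conditions that every piece of $h_i$ satisfies. An affine function of norm at most $2$ that satisfies all of them is called *admissible* for agent $i$.

Finally, consider triples $(x_i,s_i,\Sigma_i)$, where $x_i\in\mathbb B$, $s_i\in\mathbb R$, and $\Sigma_i$ is a symmetric matrix of order $d+1$ with $\gamma^2I\preceq\Sigma_i\preceq3I$. Put

$$
|w|_i=\|(0,w)\|_{\Sigma_i^{-1}},\qquad \rho_i(y_i)^2=1+|y_i-x_i|_i^2 .
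$$

These triples form a *frame* if

$$
s_i\ge\max\{\gamma,h_i(x_i)\},\qquad \sum_is_i\le5\sigma,\qquad \sum_i\rho_i(y_i)^2\le7Lm\ \text{ for every candidate}. \tag{3.2}
$$

The first lemma describes an operation that we call a *survey*.

**Lemma 3.2** *Given a frame, each agent can send $O(\Lambda^3\delta^{-(d-2)/2})$ bits so that afterwards every candidate and every admissible $\varphi$ for agent $i$ satisfy*

$$
\varphi(y_i)\le8(t_i+s_i)+|\varphi(x_i)|+2\delta\|\varphi\|_{\Sigma_i}\,\rho_i(y_i). \tag{3.3}
$$

*Proof.* We omit the index $i$ and use coordinates with origin $x$ that are orthonormal for $|\cdot|$. Note that $|\varphi(w)-\varphi(w')|\le\|\varphi\|_\Sigma|w-w'|$.

Consider all integer powers of two $r\in[\delta/(2\sqrt d),\sqrt{7Lm}]$ and $\tau\in[\gamma,10\sigma]$, and all facets $F$ of the cube $[-r,r]^d$. There are $O(\Lambda^2)$ choices. For each one let $D=\{w\in F:h(w)\le\tau\}$.

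If $D$ is empty, Helly's theorem gives at most $d$ pieces whose maximum exceeds $\tau$ on $F$, and the agent reveals them.

Otherwise the agent takes $I$ and $P$ from Proposition 3.1 in the hyperplane of $F$, with error $\delta r/2$. Each facet of $P$ bounds a closed outer halfspace, and $h>\tau$ on the intersection of that halfspace with $F$. The agent reveals at most $d$ pieces that certify this. It also sends the vertices of $I$, rounded to $O(\Lambda)$ bits so that each moves by at most $\delta r/2$ and $h$ increases by at most $\gamma$. The mediator records the condition $\varphi(p)\le2\tau$ for each rounded vertex $p$.

Now let $(y,t)$ be a block of a remaining candidate. If $|y|\le\delta$, then (3.3) is immediate. Otherwise some $\vartheta\in(1/2,1]$ puts $\vartheta y$ on one of the facets $F$. Let $\tau$ be the least power of two with $\tau\ge\max\{t,s\}$. Convexity gives $\check h(\vartheta y)\le\tau$. Hence the corresponding set $D$ is nonempty and $\vartheta y\in P$. So $\vartheta y$ is within $\delta r\le\delta|y|$ of the convex hull of the rounded vertices, and

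$$
\vartheta\varphi(y)+(1-\vartheta)\varphi(x)\le2\tau+\delta\|\varphi\|_\Sigma|y| .
$$

Dividing by $\vartheta$ and using $\tau\le2(t+s)$ proves (3.3). ∎

Next we describe the interactive part. Suppose that functions $\rho_i$ satisfy the last condition of (3.2). For a probability distribution $\pi$ on the candidates, with marginals $\pi_i$ on $\mathcal G$, define

$$
\Sigma_i(\pi)=\gamma^2I+\mathbb E_\pi\,\hat y_i\hat y_i^\top,\qquad D_i(\pi)=\log\det\big(\gamma^{-2}\Sigma_i(\pi)\big),
$$

$$
Z_i(\pi)=\gamma\mathbb B+\sum_{v\in\mathcal G}\pi_i(v)^\alpha[-\hat v,\hat v]\subset\mathbb R^{d+2},\qquad \Psi_i(\pi)=\log\frac{\operatorname{vol}Z_i(\pi)}{\operatorname{vol}(\gamma\mathbb B)},
$$

and $\tau_i(\pi)=1+\mathbb E_\pi\rho_i^2/(7L)$. Then $0\le D_i,\Psi_i\le\Lambda$ and $\sum\tau_i\le2m$. For weights $w_i\ge1$ put

$$
\Phi_w(\pi)=\sum_iw_i\big(D_i(\pi)+\Psi_i(\pi)\big)+\sum_i\tau_i(\pi)^\alpha w_i^{\alpha-1}.
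$$

Every term is nonnegative and concave in $\pi$. For $\Psi_i$ this follows from the Brunn–Minkowski inequality [10] and the monotonicity of volume.

**Algorithm 3.3 (Cutting)** *Set all $w_i=1$. For $k=1,\dots,n$, perform the following steps.*

**Step 1:** *The mediator chooses a distribution $\pi^k$ on the current candidates that maximizes $\Phi_w$, and sends each agent its marginal. Write $\mathbb E_k$ for expectation under $\pi^k$, and put*

$$
\Sigma_{ik}=\Sigma_i(\pi^k),\qquad \ell_{ik}(z)=\hat y_i^\top\Sigma_{ik}^{-1}\hat y_i .
$$

**Step 2:** *For an affine $\varphi$, call $a=t_i-\varphi(y_i)$ its slack. Agent $i$ reveals a piece of $h_i$ that maximizes $\mathbb E_ka^-/(\mathbb E_k|a|+\gamma)$. Let $\xi_{ik}$ be this maximum if it is at most $1/4$, and let $\xi_{ik}=1$ otherwise. The mediator records the condition*

$$
\mathbb E_ka^-\le\xi_{ik}(\mathbb E_k|a|+\gamma). \tag{3.4}
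$$

**Step 3:** *Put $F_k(z)=(7Lm)^{-1}\sum_j\xi_{jk}\rho_j(y_j)^2$. Multiply each $w_i$ by $1+\eta\xi_{ik}+\eta^3\mathbb E_k[\ell_{ik}F_k]$.*

Condition (3.4) is vacuous if $\xi_{ik}=1$. Otherwise it reads $(1-2\xi_{ik})\mathbb E_ka^-\le\xi_{ik}(\mathbb E_ka+\gamma)$, which is convex in $\varphi$.

**Lemma 3.4** *Suppose that a candidate remains after Algorithm 3.3. Then:*

(i) *$\sum_i\ell_{ik}(z)\le Lm$ for every $k$ and every remaining candidate $z$;*

(ii) *for every $i$, each of the sums $\sum_k\xi_{ik}$, $\sum_k\mathbb E_kF_k$ and $\sum_k\mathbb E_k[\ell_{ik}F_k]$ is at most $L$.*

*Proof.* Fix an iteration, omit its index $k$, and use primes for the next weights and maximizer. Let $W=\sum w_i$. We assume inductively that $W\le3m$.

Move $\pi$ toward the point mass at a current candidate $z$. The derivative of $D_i$ is $\ell_i(z)-\mathbb E\ell_i$, and $\mathbb E\ell_i\le d+1$. The other terms of $\Phi_w$ form a concave function with values in $[0,\Lambda W+2m]$, so they decrease at rate at most $\Lambda W+2m$. Optimality of $\pi$ gives

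$$
\sum_iw_i\ell_i(z)\le(d+3+\Lambda)W\le6\Lambda m. \tag{3.5}
$$

This will prove (i).

We next examine $\Psi_i$. Write it as $\psi(c)$, where $c_v=\pi_i(v)^\alpha$. The function $\psi$ is concave. It is also smooth, since the volume is a positive polynomial in $c\ge0$. Let $\theta\ne0$ and $H(\theta)=\max_{Z_i}\langle\theta,\cdot\rangle$. Chords of $Z_i$ parallel to $\hat v$ have length at most $2H(\theta)\|\hat v\|/|\langle\theta,\hat v\rangle|$. Increasing $c_v$ by $s$ lengthens each of them by $2s\|\hat v\|$. Hence

$$
\partial_v\psi\ge|\langle\theta,\hat v\rangle|/H(\theta). \tag{3.6}
$$

In particular $\partial_v\psi>0$. It follows that $\pi_i(z_i)>0$ for every current candidate $z$: otherwise, moving mass $s$ to $z$ would gain order $s^\alpha$ and lose only $O(s)$. Thus $\Phi_w$ is differentiable at $\pi$.

Let $a=\langle\theta,\hat z_i\rangle$ be the slack of the piece just revealed, so that $\|\theta\|\le3$. For $p\in[0,1]$ we have $p\le p^\alpha\le e(p+e^{-\Lambda})$. The choice of $\Lambda$ therefore gives

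$$
H(\theta)=\gamma\|\theta\|+\sum_v\pi_i(v)^\alpha|a(v)|\le6(\mathbb E|a|+\gamma).
$$

The new marginal $\pi_i'$ vanishes wherever $a(v)<0$. At such a point, $\pi_i'(v)^\alpha$ is smaller than its tangent approximation by $\pi_i(v)^\alpha/\Lambda$. By concavity and (3.6), $\Psi_i(\pi')$ is smaller than the tangent approximation of $\Psi_i$ at $\pi$ by at least

$$
\frac{\mathbb Ea^-}{\Lambda H(\theta)}\ge\frac{\xi_i}{24\Lambda}.
$$

For the last term of $\Phi_w$, put $\Omega_i=\tau_i(\pi)^\alpha w_i^{\alpha-1}$ and $\Omega_i'=\tau_i(\pi')^\alpha(w_i')^{\alpha-1}$. The weighted arithmetic–geometric mean inequality gives

$$
\Omega_i'\le\Omega_i+\alpha\Omega_i\Big(\frac{\tau_i(\pi')}{\tau_i(\pi)}-1\Big)-\frac{\Omega_i}\Lambda\Big(1-\frac{w_i}{w_i'}\Big).
$$

The first two terms are the tangent approximation. Since $\Omega_i\ge e^{-2}\tau_i(\pi)$ and $1-w_i/w_i'\ge\eta\xi_i/2$, the subtracted terms add up to at least $\eta m\,\mathbb EF/(15\Lambda)$.

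We now bound $D_i(\pi')$ by its tangent approximation and add all these inequalities. The linear terms have a nonpositive sum, by optimality of $\pi$. Therefore

$$
\Phi_{w'}(\pi')\le\Phi_w(\pi)+2\Lambda(W'-W)-\frac1{24\Lambda}\sum_iw_i\xi_i-\frac{\eta m}{15\Lambda}\mathbb EF .
$$

By (3.5), $W'-W\le\eta\sum w_i\xi_i+6\eta^3\Lambda m\,\mathbb EF$. With our choice of $\eta$ this yields

$$
\Phi_{w'}(\pi')+2\Lambda W'\le\Phi_w(\pi)+2\Lambda W-\frac{\eta m}{30\Lambda}\mathbb EF .
$$

Initially $\Phi_w+2\Lambda W\le6\Lambda m$. Thus $W'\le3m$, which completes the induction. Summing over $k$ gives $\sum_k\mathbb E_kF_k\le180\Lambda^2/\eta\le L$. Finally, every weight ends at most $3m$ and every factor in Step 3 is at most $2$. Taking logarithms gives

$$
\sum_k\big(\eta\xi_{ik}+\eta^3\mathbb E_k[\ell_{ik}F_k]\big)\le2\log(3m)\le2\Lambda,
$$

which proves the rest of (ii). ∎

Call $k$ *regular* if $\mathbb E_kF_k\le8L/n$. Call a regular $k$ *good for $i$* if also $\xi_{ik}\le1/4$ and $\mathbb E_k[\ell_{ik}F_k]\le8L/n$. By Lemma 3.4, at least $n-n/4-L\ge n/2$ indices are good for each agent.

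**Algorithm 3.5 (Test)** *Stop as soon as there is no candidate. Otherwise proceed as follows.*

**Step 1:** *Run Algorithm 3.3 with all $\rho_i\equiv1$.*

**Step 2:** *For each $i$, define $(x_i,s_i,\Sigma_i)$ as the average of $(\mathbb E_ky_i,\ \mathbb E_kt_i+\gamma,\ \Sigma_{ik})$ over the indices of the latest run that are good for $i$.*

**Step 3:** *Perform a survey with these triples, and then run Algorithm 3.3 with their functions $\rho_i$. Return to Step 2 until Step 3 has been performed $1+\lceil\log_2(7m/\sigma)\rceil$ times.*

**Step 4:** *Output a minimizer over $K$ of $\sum_i\big(\lambda_i^0(y_i)+\max_\varphi\varphi(y_i)\big)$, where the $i$-th maximum is over the functions admissible for agent $i$.*

**Lemma 3.6** *Step 2 always produces a frame.*

*Proof.* The bounds on $x_i$ and $\Sigma_i$ are clear. If $k$ is good for $i$, then (3.4) gives $\mathbb E_ka\ge-\gamma/2$ for the slack of every piece of $h_i$. Averaging shows that $h_i(x_i)\le s_i$. Each average has at least $n/2$ terms, so $\sum s_i\le4\sigma+m\gamma\le5\sigma$.

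The map $\Sigma\mapsto\hat y_i^\top\Sigma^{-1}\hat y_i$ is convex. Lemma 3.4(i) thus gives $\sum_i\hat y_i^\top\Sigma_i^{-1}\hat y_i\le2Lm$ for every candidate. Also $\hat x_i\hat x_i^\top\preceq\Sigma_i$, so $\hat x_i^\top\Sigma_i^{-1}\hat x_i\le1$. Hence $\sum\rho_i^2\le3m+4Lm\le7Lm$. ∎

The next lemma contains the main estimate.

**Lemma 3.7** *If Algorithm 3.5 reaches Step 4, its output satisfies $f(y)\le\beta+1000\sigma$.*

*Proof.* Let $v^*$ be the minimum in Step 4. All pieces of $h_i$ are admissible, so the output has $f(y)\le v^*$. The admissible sets are compact and convex. By the minimax theorem there are admissible $\varphi_i$ with $v^*=\min_K\sum(\lambda_i^0+\varphi_i)$. We fix these functions for the whole proof.

Put $a_i=t_i-\varphi_i(y_i)$ and $\Delta=v^*-\beta-5\sigma$. We may assume $\Delta\ge0$. On $K_\gamma$ we have $\sum(\lambda_i^0+\varphi_i)\ge v^*-\sigma$. Hence every candidate satisfies $\sum a_i\le-\Delta$, and so

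$$
\Delta\le\sum_i|a_i|\le2\sum_ia_i^-. \tag{3.7}
$$

For a frame define

$$
Q=\Big(\sum_i\|\varphi_i\|_{\Sigma_i}^2\Big)^{1/2}+\sum_i|\varphi_i(x_i)| .
$$

Always $Q\le7m$. Consider one execution of Step 3, and let $Q'$ belong to the frame computed from it. We show that $Q'\le Q/2+O(\sigma)$. Put

$$
P_k=\sum_j\xi_{jk}|\varphi_j(x_j)|,\qquad U_k^2=\sum_j\xi_{jk}\|\varphi_j\|_{\Sigma_j}^2,\qquad X_k=56\sigma+P_k+15\delta L\sqrt{m/n}\;U_k .
$$

Since $t_j\ge0$, the right side of (3.3) bounds $a_j^-$. By the Cauchy–Schwarz inequality,

$$
\sum_j\xi_{jk}a_j^-\le56\sigma+P_k+2\delta U_k\sqrt{7LmF_k}.
$$

A second application shows that

$$
\mathbb E_k\Big[Y\sum_j\xi_{jk}a_j^-\Big]\le X_k\quad\text{whenever } Y\ge0,\ \ \mathbb E_kY\le1,\ \ \mathbb E_k[YF_k]\le\frac{8L}n. \tag{3.8}
$$

*First moments.* Let $k$ be regular. Use (3.4) for the agents with $\xi_{jk}\le1/4$, and (3.8) with $Y=1$ for those with $\xi_{jk}=1$. Then (3.7) gives

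$$
\mathbb E_k\sum_j|a_j|\le\tfrac12\Big(\mathbb E_k\sum_j|a_j|+m\gamma\Big)+2X_k .
$$

Consequently

$$
\Delta\le\mathbb E_k\sum_j|a_j|\le5X_k,\qquad \mathbb E_k\sum_j|\varphi_j(y_j)|\le6X_k. \tag{3.9}
$$

*Second moments.* For the same $k$, define

$$
V^2=\sum_i\varphi_i(y_i)^2,\qquad u_k^2=\sum_i\|\varphi_i\|_{\Sigma_{ik}}^2,
$$

where both sums run over the agents for which $k$ is good. Then $\mathbb E_kV^2\le u_k^2\le\mathbb E_kV^2+\sigma^2$. We claim that $u_k\le8X_k$, and we may assume $u_k>0$.

Since $\varphi_i(y_i)^2\le\|\varphi_i\|_{\Sigma_{ik}}^2\ell_{ik}$, the definition of a good index shows that $Y=V^2/u_k^2$ meets the conditions in (3.8). By (3.7), $V\le2\sigma+2\sum a_j^-$. Now apply $2\sqrt Y\le\xi_{jk}^{-1}+\xi_{jk}Y$ to each term. Agents with $\xi_{jk}=0$ can be omitted, since their $a_j^-$ vanishes almost surely. Using (3.4), (3.8) and (3.9), we get

$$
\frac{\mathbb E_kV^2}{u_k}=\mathbb E_k[\sqrt Y\,V]\le2\sigma+\sum_j\frac{\mathbb E_ka_j^-}{\xi_{jk}}+\mathbb E_k\Big[Y\sum_j\xi_{jk}a_j^-\Big]\le2\sigma+(5X_k+m\gamma)+X_k\le7X_k .
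$$

So $u_k^2\le7X_ku_k+\sigma^2$, which proves the claim.

*Contraction.* Let $\bar X^2=n^{-1}\sum_kX_k^2$. Each agent has at least $n/2$ good indices. The claim and (3.9) therefore give

$$
Q'\le(8\sqrt2+12)\bar X\le24\bar X,\qquad \Delta\le5\sqrt2\,\bar X .
$$

By Lemma 3.4(ii), $\sum_kU_k^2\le LQ^2$ and $\sum_kP_k^2\le Q\sum_kP_k\le LQ^2$. Hence

$$
\bar X\le56\sigma+\Big(\sqrt{\frac Ln}+\frac{15\delta L^{3/2}\sqrt m}{n}\Big)Q\le56\sigma+\frac Q{48}.
$$

Thus $Q'\le Q/2+1344\sigma$. The frame used in the last execution of Step 3 has $Q\le2689\sigma$. For that execution $\bar X\le113\sigma$, so $\Delta\le800\sigma$ and $v^*\le\beta+805\sigma$. ∎

We can now state the main convergence theorem.

**Theorem 3.8** *A deterministic protocol finds an $\varepsilon_0$-minimizer of (2.1) in $\Lambda^{O(1)}(1+m^{1/2-1/d}b^{-2/d})$ rounds.*

*Proof.* The mediator maintains a point $y\in K$ and a number $G$ with $f(y)\le\min_K\sum\check f_i+G$. Initially any $y$ will do, with $G=3m$.

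While $G>\varepsilon_0$, it runs a test with $\sigma=G/2000$. If the test stops early, the lower bound rises by at least $\sigma$, by (3.1). Otherwise Lemma 3.7 gives a new point with $f(y)\le\beta+G/2$. In both cases $G$ may be replaced by $(1-1/2000)G$. So $O(\Lambda)$ tests suffice.

A test has $O(\Lambda)$ surveys and runs of Algorithm 3.3, and a piece can be sent in $O(\Lambda)$ rounds. The total number of rounds is therefore

$$
\Lambda^{O(1)}\big(1+\delta\sqrt m+\delta^{-(d-2)/2}/b\big).
$$

Take $\delta=\max\{m^{-1/2},(b\sqrt m)^{-2/d}\}$. ∎

## 4 Lower Bound Results

In this section $d\ge3$, $m$ is large, and the notation is independent of Section 3.

We hide a long chain of table look-ups in the agents' sets. The difficulty is that a convex problem permits mixtures of computations, in which small errors can grow geometrically along the chain. We prevent this by routing wrong computations away from the agents used by the correct one.

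Put

$$
c=\lceil8\log_2m\rceil,\qquad B=2^{\lceil\sqrt{\log m\log\log m}\rceil},\qquad n=B^h\le m,
$$

where the integer $h\ge0$ is chosen later. Let $N$ be the least power of two with $N\ge6(nb+c)$, and set

$$
\ell=c\log_2N,\qquad \kappa=36N^{2/(d-2)} .
$$

Let $q$ be the least power of two with $q\ge2B(2\ell)^hc\ell^2\kappa$.

**The agents.** Let $\rho=N^{-1/(d-2)}$ and $[N]=\{1,\dots,N\}$. By volume, the unit ball of $\mathbb R^{d-2}$ contains $N$ points at mutual distance at least $\rho$. Lift them to unit vectors $e(p,0)\in\mathbb R^{d-1}$, $p\in[N]$. Choose unit vectors $e(p,1)$ with $\|e(p,1)-e(p,0)\|=\rho/3$. Any two of these $2N$ vectors are at distance at least $\rho/3$.

The vector $v(p,s)=\frac12(1,e(p,s))\in\mathbb R^d$ represents the claim that the bit at address $p$ equals $s$. Agent $i$ holds a table $\theta_i:[N]\to\{0,1\}$. Define

$$
\phi_{ip}(t,w)=\kappa\big(\langle w,e(p,1-\theta_i(p))\rangle-t\big)+2t,\qquad C_i=\{y\in\mathbb R^d:\phi_{ip}(y)\le0\text{ for all }p\}.
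$$

These linear functionals have norm at most $2\kappa$, and

$$
\phi_{ip}(v(p',s))=1-9\rho^{-2}\big\|e(p',s)-e(p,1-\theta_i(p))\big\|^2 .
$$

Thus $\phi_{ip}$ equals $1$ on the false claim at $p$ and $0$ on the true claim at $p$. On every other claim it lies in $[-\kappa,0]$. The cone $C_i$ contains $0$ and all true claims. We take $g_i=0$ and let $S_i$ be the projection onto $C_i$.

**The mediator.** A *key* is an element $u$ of $\{0,1\}^\ell$, which we identify with $[N]^c$. Let $P_u$ be the polynomial whose coefficients are the bits of $u$. Over any field, the polynomials of two different keys agree at fewer than $\ell$ points.

We define groups of agents and their *runs*. A run has an input key and an output key, and it makes one claim, true or false, at some of the agents.

- A *block* consists of $\ell$ rows of $c$ agents. A run with input $(u_1,\dots,u_c)$ makes a claim at address $u_j$ at the $j$-th agent of every row. The output bits are the parities of the claimed bits in the rows.
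- A *circuit of height $0$* consists of $q^2$ blocks indexed by $\mathbb F_q^2$. A run with input $u$ and output $u'$ consists of runs with this input and output in the $q$ blocks $(j,P_u(j))$.
- A *circuit of height $k\ge1$* consists of $B^2$ circuits of height $k-1$ indexed by $\mathbb F_B^2$. Order the elements of $\mathbb F_B$. A run with input $u$ consists of runs in the subcircuits $(j,P_u(j))$, taken in this order. The first has input $u$, each output is the next input, and the last output is the output of the whole run.

A circuit of height $h$ has $m_0=n^2q^2c\ell$ agents. We shall ensure that $m_0\le m$, and any extra agents get $A_i=0$ and $S_i=I$.

For a run $\omega$, let $y(\omega)_i$ be its claim at agent $i$, or $0$ if it makes none. Let $K\subset(\mathbb R^d)^{m_0}$ be the convex hull of the vectors $y(\omega)$ over all runs with input $u^0=0$. We let $T$ be the projection onto $K$ and $A_i$ the $i$-th coordinate map. These data do not depend on the tables.

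Keys $u^0,\dots,u^n$ determine a route through the circuit: regard them as the successive inputs and outputs at height $0$. The $q$ blocks visited in passing from $u^{s-1}$ to $u^s$ are the *blocks of step $s$*. They depend only on $u^0,\dots,u^{s-1}$, and different steps use disjoint sets of agents.

The tables *fit* the keys if, in every block of every step $s$, the truthful run with input $u^{s-1}$ has output $u^s$. In that case the truthful run of the whole circuit is a feasible point, so Assumption 2.1 holds.

**Lemma 4.1** *Suppose that the tables fit the keys, $m_0\le m$ and $\varepsilon\le m^{-1/2}$. In any representation of an $\varepsilon$-solution as a convex combination of runs with input $u^0$, the runs with output $u^n$ have total weight greater than $1/2$.*

*Proof.* Put $\eta_k=(2\ell)^kc\ell^2\kappa/q$, so that $\eta_k\le1/(2B)$ for $k\le h$. Each circuit on the route has a correct input and output. For such a circuit of height $k$, we construct a nonnegative combination $\Phi$ of its functionals $\phi_{ip}$, of total weight $(2B)^kc\ell$, with these properties:

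(a) $\Phi(y(\omega))\ge0$ if the input of $\omega$ is correct;

(b) $\Phi(y(\omega))\ge1$ if the input is correct and the output is wrong;

(c) $\Phi(y(\omega))\ge-\eta_k$ for every run $\omega$.

At height $0$, let $\Phi$ be $1/q$ times the sum of the functionals at the correct addresses in the $q$ correct blocks. With the correct input, each functional equals $0$ or $1$, and a wrong output requires a false claim in every block. A wrong input visits fewer than $\ell$ correct blocks, each contributing at least $-c\ell\kappa/q$. This proves (a)–(c).

At height $k\ge1$, let $\Phi$ be twice the sum of the functionals constructed for the $B$ correct subcircuits. A run with the correct input visits all of them. If all its intermediate outputs, including the last, are correct, every term is nonnegative. Otherwise consider its first wrong output. Earlier terms are nonnegative, so $\Phi\ge2-2B\eta_{k-1}\ge1$. A run with a wrong input visits fewer than $\ell$ correct subcircuits, so $\Phi\ge-2\ell\eta_{k-1}=-\eta_k$. This completes the construction.

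At an $\varepsilon$-solution $y$, each $\phi_{ip}(y_i)$ is at most $2\kappa\varepsilon$. By (a) and (b) at height $h$, the total weight of wrong outputs is at most

$$
\Phi(y)\le2\kappa\varepsilon(2B)^hc\ell\le\frac{nq\varepsilon}B\le\frac1B<\frac12. \qquad\blacksquare
$$

**Lemma 4.2** *Suppose that $m_0\le m$. Choose $u^1,\dots,u^n$ independently and uniformly, and then choose uniformly random tables that fit them. A protocol with $n-1$ rounds finds $u^n$ with probability at most $1/m$.*

*Proof.* By averaging we may assume that the protocol is deterministic. Let $\mathbb P_s$ be the law under which the keys are uniform and the tables are uniform subject to the conditions of steps $1,\dots,s$ only. For a row $r$ of step $s$, let $\chi_r=1$ if its parity condition holds and $\chi_r=-1$ otherwise. The density of $\mathbb P_s$ with respect to $\mathbb P_{s-1}$ is $\prod_r(1+\chi_r)$.

Let $\Pi_s$ be the transcript of the first $s$ rounds. The tuples of tables that produce it form a product $\prod_i\mathcal F_i^s$, where $\mathcal F_i^s$ consists of the tables consistent with the replies of agent $i$. The *bias* of address $p$ at agent $i$ is the absolute value of the mean of $(-1)^{\theta(p)}$ over $\theta\in\mathcal F_i^s$.

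Let $G_s$ be the event that, after round $s$, in every row of step $s+1$ the product of the biases at the addresses given by $u^s$ is at most $m^{-4}$. The event $G_0$ is certain. We first show that

$$
\mathbb P_{s-1}(G_s^c)\le2m^{-3}\qquad(1\le s\le n-1). \tag{4.1}
$$

Condition on $u^1,\dots,u^{s-1}$. Call an agent *free* if it is not in steps $1,\dots,s-1$. Under $\mathbb P_{s-1}$, the key $u^s$ is uniform and independent of the tables, and hence of $\Pi_s$. The table of a free agent is uniform and independent of all other tables.

Given the other tables, a free agent can produce at most $2^{sb}$ transcripts, each with probability $2^{-N}|\mathcal F_i^s|$. So, except with probability $m2^{-c}$, all free agents have $|\mathcal F_i^s|\ge2^{N-sb-c}$. In that case, subadditivity of entropy and Pinsker's inequality bound the mean squared bias of each free agent by

$$
2\ln2\cdot\frac{sb+c}{N}<\frac14 .
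$$

Its mean bias is then at most $1/2$. In a row of free agents, the product of the biases thus has expectation at most $2^{-c}\le m^{-8}$ over $u^s$. The rows of step $s+1$ are free. Markov's inequality and a union bound over all free rows prove (4.1).

Next, let $E\subset G_{s-1}$ be an event determined by the keys, $\Pi_{s-1}$ and the tables outside step $s$. Given these data, under $\mathbb P_{s-1}$ the tables of step $s$ are independent and uniform on the sets $\mathcal F_i^{s-1}$. On $G_{s-1}$, the conditional expectation of $\prod_r(1+\chi_r)$ is therefore at least $(1-m^{-4})^m$. Hence

$$
\mathbb P_s(E)\ge\mathbb P_{s-1}(E)-m^{-3}. \tag{4.2}
$$

A reply in round $s$ depends only on $\Pi_{s-1}$ and the agent's own table. So (4.2) applies to $E=G_{s-1}\cap G_s$. Together with (4.1) it gives $\mathbb P_s(G_s)\ge1-3sm^{-3}$ by induction.

Finally, let $E$ be the event that $G_{n-1}$ holds and the mediator's guess is wrong. Under $\mathbb P_{n-1}$, the key $u^n$ is uniform and independent of the guess. Thus (4.2) gives

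$$
\mathbb P_n(E)\ge1-3nm^{-3}-2^{-\ell}\ge1-1/m. \qquad\blacksquare
$$

**Theorem 4.3** *For $d\ge3$ and $\varepsilon\le m^{-1/2}$,*

$$
\mathcal R(m,d,b,\varepsilon)\ge m^{\frac12-\frac1d}\,b^{-\frac2d}\exp\big(-O(\sqrt{\log m\log\log m})\big).
$$

*Proof.* At least one round is always needed. We may therefore assume that $m$ is large and $b\le m^d$.

For every $h$ with $n\le m$ we have $N\le24cnb$, $\ell=O(\log^2m)$ and $h=O(\sqrt{\log m/\log\log m})$. Substituting into $m_0=n^2q^2c\ell$ gives

$$
m_0\le X\,n^2(nb)^{4/(d-2)},\qquad X=\exp\big(O(\sqrt{\log m\log\log m})\big),
$$

with $X\ge1$ independent of $h$ and $b$. Put $n_*=(m/X)^{1/2-1/d}b^{-2/d}$. If $n_*<1$, there is nothing to prove. Otherwise choose $h$ with $n_*/B<B^h\le n_*$. Then $m_0\le m$.

By Lemma 4.1 the mediator can compute $u^n$ from any $\varepsilon$-solution. By Lemma 4.2 this takes at least $n>n_*/B$ rounds. ∎

## 5 Implication for centralized multi-agent networked system

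The reduction in Section 2 and Theorems 3.8 and 4.3 give our main result.

**Theorem 5.1** *Fix $d\ge2$. There is a constant $C=C(d)$ such that the following hold for all $m\ge3$ and $b\ge1$.*

(i) *For $0<\varepsilon\le1$, a deterministic protocol finds an $\varepsilon$-solution of every instance satisfying Assumption 2.1 in at most*

$$
C\log^C(m/\varepsilon)\,\big(1+m^{\frac12-\frac1d}b^{-\frac2d}\big)
$$

*rounds.*

(ii) *For $d\ge3$ and $0<\varepsilon\le m^{-1/2}$, every randomized protocol with success probability at least $2/3$ needs at least*

$$
m^{\frac12-\frac1d}b^{-\frac2d}\exp\big(-C\sqrt{\log m\log\log m}\big)
$$

*rounds in the worst case. This remains true if all $g_i=0$, $T$ is the projection onto a polytope and each $S_i$ is the projection onto a polyhedral cone.*

The lower bound also applies to methods that exchange exact real vectors.

**Corollary 5.2** *Let $d\ge3$ and $\varepsilon\le m^{-1/2}$. Consider any method in which the mediator, in each round, chooses one point for each agent and receives the exact value of $S_i$ there, together with any information about $g_i$. In the worst case it needs $m^{1/2-1/d-o(1)}$ rounds to find an $\varepsilon$-solution with probability at least $2/3$. In particular, this holds for the subgradient-splitting method [15, Algorithm 4.1] with any step sizes.*

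*Proof.* Use the instances of Section 4 with $b=\lceil\log^2m\rceil$. Their costs vanish. By the optimality conditions and Carathéodory's theorem, the projection of a point onto $C_i$ equals its projection onto the intersection of at most $d$ of the defining halfspaces. These come from a public list of $2N$ halfspaces. The agent can name them in $O(\log N)\le b$ bits, and the mediator can then compute the projection. So the method can be simulated by a protocol with the same number of rounds. ∎

The instances in this corollary satisfy the convergence hypotheses of [15]. Projections obey the demiclosed principle, the iterates stay in a polytope, and the conditions on the costs hold because $g_i=0$.

## 6 Conclusion

We determined the exponents that govern the number of rounds in the centralized multi-agent network problem at high accuracy, for every fixed agent dimension $d\ge2$ and every reply length. The result differs from that of [15] in two ways. It gives a finite guarantee without inclusion or summability hypotheses, and it bounds what any other method can achieve. For fixed $d$, it also improves the exponent $1/2$ of interior-point methods to $1/2-1/d$.

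The bounds concern communication only. Our mediator optimizes over a very large finite set, and our agents use full knowledge of their own data to choose their replies. We do not know whether the same exponent can be attained in polynomial time, or with one evaluation of each $S_i$ per round. A factor $m^{o(1)}\,\mathrm{polylog}(m/\varepsilon)$ also remains between the two bounds.
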